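\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mul}{\boldsymbol{f}}
\newcommand{\shf}{\boldsymbol{g}}
\newcommand{\cl}{\boldsymbol{c}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Cl}{\operatorname{Cl}}
\newcommand{\Sys}{\operatorname{Sys}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Lattices of closure operators parameterized by systems of
  isotone Galois connections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We ask which lattices arise when the closure operators admitted by a fixed
  system of isotone Galois connections are ordered pointwise. We prove that
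  every complete lattice is isomorphic to the lattice of all non-constant
  operators admitted by some group of automorphisms of a complete lattice.
  If the identity operator is also left out, every complete lattice arises
  from a parameterization of fuzzy sets in a suitable universe. For a finite
  lattice, two connections on the subsets of a countable set suffice, and the
  set can be taken finite exactly when the lattice is upper bounded. In
  contrast, idempotent hedges, filters, and single connections yield only
  upper bounded lattices as finite intervals, and commuting connections never
  yield the diamond $\mathbf{M}_3$ as an interval.
\end{abstract}

\section{Introduction}
Closure operators used in the analysis of graded and temporal data obey more
than the three classic axioms. The extra condition may be given by a filter of
truth degrees~\cite{Be}, by a linguistic hedge~\cite{BeFuVy}, or by shifts in
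time~\cite{TrVy}. Vychodil~\cite{Vy}, building on~\cite{Vy2}, unified such
conditions. He fixes a set $S$ of isotone Galois connections in a complete
lattice, called a parameterization, and considers the $S$-closure operators,
whose fixed points are closed under the upper adjoints in $S$.

The results of~\cite{Vy} describe individual $S$-closure operators and the
monoids of connections. We look at the lattice of \emph{all} $S$-closure
operators. If an operator is understood as a deductively closed theory of
if-then rules, this lattice records how the theories admitted by $S$ compare in
strength. Which lattices arise in this way, and do general parameterizations
produce any that hedges, filters, and shifts cannot?

The closest earlier work concerns algebraic operators. For a compact
parameterization of an algebraic lattice~\cite[Section~4.1]{Vy}, these
correspond to the congruences of a semilattice with operators. Such congruence
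lattices were studied by Adaricheva and Nation~\cite{AdNa} and in the
monograph~\cite{Primer}, because every lattice of quasi-equational theories is
one of them. They are always meet-semidistributive~\cite{Pa}, which excludes
even the five-element diamond $\mathbf{M}_3$. For finite semilattices they are
upper bounded, see~\cite{FrKeNa}. Conversely, every finite upper bounded
lattice is a \emph{sublattice} of the congruence lattice of a finite
semilattice, by results of Adaricheva~\cite{Ad} and Repnitskii~\cite{Re}.
Without algebraicity, $S$-closure operators are the nuclei of quantale
modules~\cite{GaTs,Ru}, and we know of no representation theorem for the
lattices they form. Gr\"atzer~\cite{Gr} represented every complete lattice by
the complete congruences of a complete lattice, but those congruences must
respect arbitrary infima as well as suprema, whereas our only operations
besides suprema are unary maps which preserve them.

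Call the identity operator and the constant operator \emph{trivial}, and do not
count the identity connection. We prove the following.
\begin{enumerate}
\item Every complete lattice is isomorphic to the lattice of all non-constant
  $S$-closure operators, where $S$ is given by a \emph{group} of automorphisms
  of a complete lattice (Theorem~\ref{th:group}). It is also isomorphic to the
  lattice of all non-trivial operators for a parameterization of fuzzy sets in
  a suitable universe, over any prescribed complete lattice of at least two
  degrees (Theorem~\ref{th:fuzzy}).
\item Every finite lattice is isomorphic to the lattice of all non-trivial
  operators for \emph{two} connections on the subsets of a countable set
  (Theorem~\ref{th:two}). The set can be taken finite if and only if the
  lattice is upper bounded (Corollary~\ref{cor:finite}).
\item For idempotent hedges, for filters, and for a single connection, every
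  finite interval of operators is upper bounded, however large the underlying
  lattice is (Theorem~\ref{th:bounded}, Corollary~\ref{cor:hedge}). If the
  connections commute, no interval is isomorphic to $\mathbf{M}_3$
  (Theorem~\ref{th:comm}). Thus, in general, the number two cannot be lowered,
  the two connections cannot be chosen to commute, and the group cannot be
  chosen abelian.
\end{enumerate}

Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:rep},
\ref{sec:two}, and~\ref{sec:props} treat the three groups of results in this
order, and Section~\ref{sec:concl} lists questions we leave open.

\section{Preliminaries}\label{sec:prelim}
We use standard notions of lattice theory~\cite{Bi}. We write $\dn x$ for the
principal ideal of $x$. Countable sets may be finite.

\subsection{Closure structures}
Let $\mathbf{L}=\langle L,\leq\rangle$ be a complete lattice. Maps
$\mul,\shf\colon L\to L$ form an \emph{isotone Galois connection}
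$\langle\mul,\shf\rangle$ if $\mul(a)\leq b$ is equivalent to
$a\leq\shf(b)$. The possible lower adjoints $\mul$ are exactly the maps
preserving all suprema, the possible upper adjoints $\shf$ are exactly the maps
preserving all infima, and either adjoint determines the other. A
\emph{parameterization} of $\mathbf{L}$ is a set $S$ of such connections which
contains the identity connection $\langle\one,\one\rangle$. We specify $S$ by
its lower or its upper adjoints, with the identity understood.

A closure operator $\cl$ in $\mathbf{L}$ is an \emph{$S$-closure operator} if
$\cl(\shf(\cl(a)))\leq\shf(\cl(a))$ for all $a\in L$ and
$\langle\mul,\shf\rangle\in S$. By~\cite[Theorem~19]{Vy}, an equivalent
condition is
\begin{align}
  \mul(\cl(a))\leq\cl(\mul(a))
  \quad\text{for all } a\in L,\ \langle\mul,\shf\rangle\in S.
  \label{eq:crit}
\end{align}
The sets of fixed points of these operators are the \emph{$S$-closure systems},
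i.e., the subsets of $L$ closed under all infima and all upper adjoints in $S$.
The operators ordered pointwise form a complete lattice $\Cl(S)$, dually
isomorphic to the lattice $\Sys(S)$ of the systems ordered by inclusion. The
identity corresponds to the system $L$, and the constant operator
$a\mapsto 1$ to the system $\{1\}$.

Let $\Gamma$ be the monoid generated by the upper adjoints in $S$. For
$T\subseteq\Gamma$, put $T(x)=\bigwedge\{\shf(x);\,\shf\in T\}$. The map
$x\mapsto T(x)$ preserves infima and sends every $S$-closure system into itself.
Since upper adjoints preserve infima, the least system containing $x$ and the
supremum of two systems are
\begin{align}
  \langle x\rangle&=\{T(x);\,T\subseteq\Gamma\},
  &
  \mc{A}\vee\mc{B}&=\{a\wedge b;\,a\in\mc{A},\ b\in\mc{B}\}.
  \label{eq:gen}
\end{align}

For a complete lattice $\mathbf{V}$ of truth degrees, $\mathbf{V}^Y$ is the
lattice of fuzzy sets in $Y$ with the pointwise order $\subseteq$ and the bounds
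$0_Y$ and $1_Y$. Ordinary subsets of $Y$ are identified with fuzzy sets taking
only the values $0$ and $1$.

\subsection{Lower and upper bounded lattices}\label{sec:bounded}
The following facts are in~\cite[Chapter~II]{FrJeNa}. Let $p$ be a
join-irreducible element of a finite lattice. A set $U$ is a
\emph{non-trivial cover} of $p$ if $p\leq\bigvee U$ and $p\nleq u$ for all
$u\in U$. A set $U'$ \emph{refines} $U$ if each member of $U'$ is below a member
of $U$. A non-trivial cover $U$ of $p$ is \emph{minimal} if it is contained in
every non-trivial cover of $p$ which refines it. Every non-trivial cover is
refined by a minimal one. A minimal cover has at least two elements, all of them
join-irreducible.

Write $p\rightsquigarrow q$ if $q$ belongs to a minimal cover of $p$. The
lattice is \emph{lower bounded} if and only if $\rightsquigarrow$ has no cycle,
and the reader may take this as the definition. It is \emph{upper bounded} if
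its dual is lower bounded. Finite distributive lattices and the pentagon have
both properties, while $\mathbf{M}_3$ has neither.

\section{Lattices of $S$-closure operators}\label{sec:rep}
In this section, we obtain all complete lattices. It is convenient to keep
track of the least element of $\mathbf{L}$.

\begin{definition}\label{def:rep}
  A parameterization $S$ of $\mathbf{L}$ \emph{represents} a lattice
  $\mathbf{K}$ if the non-constant $S$-closure operators form an ordered set
  isomorphic to $\mathbf{K}$, each of them fixes $0$, and $\shf(0)=0$ for all
  $\langle\mul,\shf\rangle\in S$.
\end{definition}

\begin{remark}\label{rem:dual}
  Let $\mathbf{M}$ be a complete lattice with greatest element $\infty$, and let
  $H$ be a set of maps $M\to M$ which preserve all suprema and fix $\infty$.
  Call a subset of $M$ \emph{$H$-closed} if it is closed under all suprema and
  under the maps in $H$. In the dual $\mathbf{L}$ of $\mathbf{M}$, these maps are
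  the upper adjoints of a parameterization $S$, and the $H$-closed sets are the
  $S$-closure systems. Hence, $S$ represents $\mathbf{K}$ if the $H$-closed sets
  other than $\{0\}$ all contain $\infty$ and form, under inclusion, a copy of
  the dual of $\mathbf{K}$.
\end{remark}

\subsection{Labeled forests}
We unfold the inequalities $k\leq\bigvee U$ of a lattice into a forest. Labeled
trees of this kind are a known tool for embedding lattices, see~\cite{WeSe}.
Here we need more than an embedding, since no further closure system may
remain.

\begin{definition}
  Let $\mathbf{D}$ be a complete lattice. A \emph{$\mathbf{D}$-forest} is a
  disjoint union of rooted trees, with all nodes at finite depth, in which every
  node $v$ has a label $\tau(v)\in D\setminus\{0\}$ and the children of $v$ are
  partitioned into \emph{blocks}. Each block $C$ of $v$ must have at least two
  elements and satisfy $\tau(v)\leq\bigvee\{\tau(c);\,c\in C\}$.

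  A set $E$ of nodes is \emph{saturated} if it contains all children of its
  members and contains every node which has a block included in $E$. A
  \emph{source} of $E$ is a member of $E$ with no parent in $E$. We let
  $\tau(E)$ be the supremum of the labels of the sources of $E$.
\end{definition}

Saturated sets are closed under intersections, so they form a complete lattice
$\mathbf{B}$ under inclusion, with least element $\emptyset$. The set $[v]$
consisting of $v$ and all its descendants is saturated, because blocks have at
least two elements. Every $E\in B$ is the disjoint union of the sets $[v]$ over
its sources $v$, and $\tau(E)=0$ only for $E=\emptyset$.

\begin{lemma}\label{le:forest}
  The following hold in every $\mathbf{D}$-forest.
  \begin{enumerate}
  \item[(i)] $\tau(\bigvee_i E_i)\leq\bigvee_i\tau(E_i)$ for any family of
    elements $E_i\in B$.
  \item[(ii)] Let $E\in B$ and let $v$ range over the sources of $E$. Then
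    $F\mapsto(F\cap[v])_v$ is an isomorphism of $\dn E$ onto $\prod_v\dn[v]$,
    and $\tau(F)=\bigvee_v\tau(F\cap[v])$ for all $F\in\dn E$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (i) Put $E=\bigvee_iE_i$ and $k=\bigvee_i\tau(E_i)$. Let $F$ be the union of
  all $[v]$ with $v\in E$ and $\tau(v)\leq k$. Then $E_i\subseteq F\subseteq E$
  for all $i$, and $F$ contains the children of its members. Suppose that a
  block $C$ of a node $u$ is included in $F$. Then $u\in E$. If $\tau(c)\leq k$
  for all $c\in C$, then $\tau(u)\leq k$ and so $u\in F$. Otherwise, some
  $c\in C$ has a proper ancestor $v\in E$ with $\tau(v)\leq k$, and
  $u\in[v]\subseteq F$. Thus $F$ is saturated, which gives $F=E$. A source of $E$
  has no proper ancestor in $E$, so its label is at most $k$.

  (ii) Take saturated sets $F_v\subseteq[v]$ and let $F$ be their union. If a
  block of $u$ is included in $F$, then $u\in E$, so $u\in[v]$ for a source $v$.
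  The block is then included in $F_v$, and $u\in F_v$. Hence $F$ is saturated,
  and taking unions is inverse to the map in~(ii). The sources of $F$ are exactly
  those of the sets $F_v$.
\end{proof}

\subsection{Parameterizations by automorphisms}
The next proof first builds a forest with many isomorphisms between principal
ideals. It then extends them to automorphisms by the usual globalization of a
partial group action, see~\cite{KeLa}. Because we glue along principal ideals,
a single new element is enough to complete the result.

\begin{theorem}\label{th:group}
  For every complete lattice $\mathbf{K}$, there are a complete lattice
  $\mathbf{L}$ and a group $G$ of automorphisms of $\mathbf{L}$ such that
  $S=\{\langle\gamma^{-1},\gamma\rangle;\,\gamma\in G\}$ represents
  $\mathbf{K}$. In particular, $\mathbf{K}$ is isomorphic to the lattice of all
  non-constant $S$-closure operators.
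\end{theorem}
\begin{proof}
  Let $\mathbf{D}$ be the dual of $\mathbf{K}$ and put
  $\lambda=2^{|D|+\aleph_0}$. A \emph{profile} is a map $\mu$, not identically
  zero, from $D\setminus\{0\}$ to the set of cardinals not exceeding $\lambda$.
  There are at most $\lambda^{|D|}=\lambda$ profiles.

  First, we build a $\mathbf{D}$-forest level by level. It has one root for each
  label. A node $v$ gets one block for each profile $\mu$ such that
  $\tau(v)\leq\bigvee\{l;\,\mu(l)\neq0\}$. This block is a disjoint union
  $C'\cup C''$, where each of $C'$ and $C''$ has exactly $\mu(l)$ nodes with
  label $l$, for every $l$. A node has at most $\lambda$ children, so there are
  at most $\lambda$ nodes in all. Consequently, counting the sources of a
  non-empty $E\in B$ by their labels gives a profile, which we call the profile
  of~$E$.

  Let $\Phi$ be the set of all $\tau$-preserving isomorphisms between principal
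  ideals of $\mathbf{B}$. Nodes with equal labels carry subtrees which are
  isomorphic, including labels and blocks. By Lemma~\ref{le:forest}\,(ii), if $E$
  and $E'$ have the same profile, then $\varphi(E)=E'$ for some
  $\varphi\in\Phi$. Now let $\tau(v)\leq\tau(E)$, so that $v$ has a block
  $C'\cup C''$ for the profile of $E$. The sets $\bigcup_{c\in C'}[c]$ and
  $\bigcup_{c\in C''}[c]$ are saturated, since neither includes a block of $v$.
  Both have the same profile as $E$, and their supremum is $[v]$. Therefore,
  \begin{align}
    \tau(v)\leq\tau(E)\text{ implies }
    [v]=\varphi'(E)\vee\varphi''(E)
    \text{ for some }\varphi',\varphi''\in\Phi.
    \label{eq:twocopies}
  \end{align}

  Second, we extend the members of $\Phi$ to automorphisms. Let $G$ be the free
  group on the set $\Phi$. For $\delta\in G$, let $\bar\delta$ be the partial map
  on $B$ obtained by composing the letters of the reduced word of $\delta$. An
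  intersection of two principal ideals is principal, so $\bar\delta$ is again a
  $\tau$-preserving isomorphism between principal ideals. Let $\sim$ be the least
  equivalence on $G\times B$ with
  $\langle\gamma\varphi,E\rangle\sim\langle\gamma,\varphi(E)\rangle$ whenever
  $\gamma\in G$, $\varphi\in\Phi$, and $\varphi(E)$ is defined. Cancelling a
  letter against its inverse only extends a composed partial map. Hence,
  \begin{align}
    \langle\gamma\delta,E\rangle\sim\langle\gamma,E'\rangle
    \quad\text{if and only if}\quad \bar\delta(E)=E'.
    \label{eq:glue}
  \end{align}
  The group $G$ acts on $M^\circ=(G\times B)/{\sim}$ by left multiplication in
  the first coordinate. By~\eqref{eq:glue}, we may identify $E\in B$ with the
  class of $\langle1,E\rangle$. Then the action of $\varphi\in\Phi$ extends the
  partial map $\varphi$, and $M^\circ$ is the union of the copies $\gamma B$ of
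  $\mathbf{B}$. Again by~\eqref{eq:glue}, two copies intersect in a principal
  ideal of each, on which their orders and their maps $\tau$ agree. So $\tau$
  extends to a $G$-invariant map on $M^\circ$.

  Put $x\leq y$ if this holds in some copy. In that case it holds in every copy
  containing $y$. Thus $\leq$ is a $G$-invariant partial order in which each copy
  is a down-set. Let $x\in\gamma B$, $y\in\gamma'B$, and
  $\gamma B\cap\gamma'B=\dn p$. The common lower bounds of $x$ and $y$ are those
  of $x\wedge p$ and $y\wedge p$, computed in the respective copies. Both
  elements lie in $\dn p$, so $x\wedge y$ exists in $M^\circ$. More generally, a
  set $X$ containing $x$ has an infimum, namely that of
  $\{x\wedge y;\,y\in X\}$ in the complete lattice $\dn x$. Adding a greatest
  element $\infty$, we obtain a complete lattice $\mathbf{M}$ on which $G$ acts by
  automorphisms.

  Third, we find the $G$-closed sets. Put $\tau(\infty)=0$ and
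  \begin{align}
    M_k=\{x\in M;\,\tau(x)\leq k\}\qquad(k\in D).
    \label{eq:Mk}
  \end{align}
  A supremum in $\mathbf{M}$ either equals $\infty$ or is computed inside one
  copy of $\mathbf{B}$. By Lemma~\ref{le:forest}\,(i), each $M_k$ is therefore
  $G$-closed. It contains $\infty$, and the roots show that $M_k\subseteq M_l$ if
  and only if $k\leq l$.

  Conversely, let $\mc{S}\neq\{\emptyset\}$ be $G$-closed. Its greatest element
  $t\neq\emptyset$ is fixed by $G$. If $t$ belonged to one copy, it would belong
  to all. But $B\cap\varphi_0B=\{\emptyset\}$ for the generator
  $\varphi_0\in\Phi$ whose domain is $\{\emptyset\}$. Hence $t=\infty$. Put
  $U=\{\tau(x);\,x\in\mc{S}\}\setminus\{0\}$ and $k=\bigvee U$, so that
  $\mc{S}\subseteq M_k$. For each $l\in U$, there is $E\in\mc{S}\cap B$ with
  $\tau(E)=l$. By~\eqref{eq:twocopies}, $[c]\in\mc{S}$ for every node $c$ with
  label in $U$. A node $v$ with $\tau(v)\leq k$ has a block whose profile is the
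  characteristic function of $U$, and so $[v]\in\mc{S}$. Taking suprema and
  translates, we get $M_k\subseteq\mc{S}$. It remains to replace $G$ by the group
  of automorphisms it induces and to use Remark~\ref{rem:dual}.
\end{proof}

\subsection{Parameterizations of fuzzy sets}
Any representation can be moved to a lattice of fuzzy sets at the cost of one
more operator, the identity.

\begin{lemma}\label{le:transfer}
  Let a parameterization $S$ of $\mathbf{L}$ represent $\mathbf{K}$, and let
  $\mathbf{V}$ be a complete lattice with $0\neq1$. Then there are a set $Y$ and
  a parameterization $\hat S$ of $\mathbf{V}^Y$ whose non-trivial closure
  operators form a lattice isomorphic to $\mathbf{K}$. For $V=\{0,1\}$, both $Y$
  and $\hat S$ can be taken finite if $L$ is finite, and countable if $S$ is
  countable and $\mathbf{L}$ has countably many down-sets.
\end{lemma}
\begin{proof}
  Assume first that $|L|\geq3$. Put $Y=L\setminus\{0\}$ and
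  $\iota(x)=\{y\in Y;\,y\leq x\}$. The map $\iota\colon L\to V^Y$ is injective,
  preserves all infima, and sends $0$ to $0_Y$. Its range $\mc{L}$ is not all of
  $V^Y$, because it omits the set $\{1\}$. For $\langle\mul,\shf\rangle\in S$,
  the condition $\shf(0)=0$ says that $\mul$ maps $Y$ into $Y$, so we may put
  \begin{align*}
    \hat{\shf}(X)=\{y\in Y;\,X(\mul(y))=1\}\qquad(X\in V^Y).
  \end{align*}
  This map preserves infima, and $\hat{\shf}(\iota(x))=\iota(\shf(x))$ by
  adjointness.

  Choose a set $\Sigma$ of pairs $\langle A,A'\rangle$ of fuzzy sets with
  $A\subseteq A'$, such that $X\in\mc{L}$ if and only if $A\subseteq X$ implies
  $A'\subseteq X$ for all pairs in $\Sigma$. For instance, pair each $A$ with the
  least member of $\mc{L}$ above it. Choose also $\mc{C}\subseteq V^Y$ such that
  every fuzzy set is an infimum of members of $\mc{C}$. For
  $\langle A,A'\rangle\in\Sigma$ and $C\in\mc{C}$, put
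  \begin{align*}
    \shf_{A,A',C}(X)=
    \begin{cases}
      1_Y,&\text{if }A'\subseteq X,\\
      C,&\text{if }A\subseteq X\text{ and }A'\nsubseteq X,\\
      0_Y,&\text{if }A\nsubseteq X.
    \end{cases}
  \end{align*}
  These maps preserve infima as well. Let $\hat S$ have all $\hat{\shf}$ and all
  $\shf_{A,A',C}$ as its upper adjoints.

  An $\hat S$-closure system with a member outside $\mc{L}$ includes $\mc{C}$ and
  so equals $V^Y$. One which is included in $\mc{L}$ has the form $\iota(\mc{S})$
  with $\mc{S}\in\Sys(S)$. Conversely, every such $\iota(\mc{S})$ is an
  $\hat S$-closure system. Indeed, either $\mc{S}=\{1\}$, or $\iota(\mc{S})$
  contains $0_Y$ and $1_Y$, which are the only possible values of $\shf_{A,A',C}$
  on $\mc{L}$. Thus the non-trivial $\hat S$-closure operators correspond to the
  non-constant $S$-closure operators, and the correspondence respects the order.
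  If $|L|=2$, the same argument works with a two-element $Y$, with
  $\mc{L}=\{0_Y,1_Y\}$, and without the maps $\hat{\shf}$.

  For $V=\{0,1\}$ and finite $L$, everything above is finite. In the remaining
  countable case, let $\mc{C}$ consist of the complements of singletons, and let
  $\Sigma$ consist of the pairs $\langle\{y\},\iota(y)\rangle$ for $y\in Y$ and
  $\langle A,\iota(\bigvee A)\rangle$ for down-sets $A$ of $Y$. The first kind
  forces $X$ to be a down-set, and the second then forces
  $X=\iota(\bigvee X)$.
\end{proof}

Theorem~\ref{th:group} and Lemma~\ref{le:transfer} together give the following.

\begin{theorem}\label{th:fuzzy}
  Let $\mathbf{K}$ and $\mathbf{V}$ be complete lattices with $|V|\geq2$. There
  are a set $Y$ and a parameterization $S$ of $\mathbf{V}^Y$ such that
  $\mathbf{K}$ is isomorphic to the lattice of all non-trivial $S$-closure
  operators.\qed
\end{theorem}

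\begin{remark}
  (a) The constant operator has to be left out in Theorem~\ref{th:group}. Suppose
  that $\Sys(S)\cong\mathbf{M}_3$ with atoms $\mc{A},\mc{B},\mc{C}$, and let $a$
  be the least element of $\mc{A}$. Then $\shf(a)\geq a$ for all upper adjoints,
  so $\{x;\,x\geq a\}$ is an $S$-closure system including $\mc{A}$. If $a\neq0$,
  it equals $\mc{A}$. Writing $a=b\wedge c$ with $b\in\mc{B}$ and $c\in\mc{C}$,
  we then get $b,c\in\mc{A}$, so $b=c=1$ and $\mc{A}=\{1\}$, which is false.
  Hence $0\in\mc{A}$, and likewise $0\in\mc{B}$, contrary to
  $\mc{A}\cap\mc{B}=\{1\}$.

  (b) For $V=\{0,1\}$, the identity has to be left out in
  Theorem~\ref{th:fuzzy} as well. If three systems have pairwise supremum $2^Y$,
  then by~\eqref{eq:gen} each complement of a singleton lies in at least two of
  them. If their pairwise intersections coincide, all three equal $2^Y$.
\end{remark}

\section{Parameterizations with two connections}\label{sec:two}
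We now show that finite lattices need much less. An isotone Galois connection
in $2^Y$ amounts to a binary relation on $Y$, so the parameterizations obtained
here are just pairs of relations. The reduction to two is in the spirit of
Sierpi\'nski's theorem~\cite{Si} that countably many maps on an infinite set are
compositions of two, and it uses the familiar device of matrix units.

\begin{lemma}\label{le:two}
  Let $S$ be a countable parameterization of $\mathbf{L}$. There are a non-empty
  countable set $I$, finite if $S$ is finite, and a parameterization $S'$ of
  $\mathbf{L}^I$ with two connections besides the identity, such that
  $\mc{S}\mapsto\mc{S}^I$ is an isomorphism of $\Sys(S)$ onto $\Sys(S')$.
\end{lemma}
\begin{proof}
  List the upper adjoints as $\shf_n$ for $0\leq n<N$, where $1\leq N\leq\infty$,
  and let $I$ be the set of integers $i$ with $0\leq i<4N+3$. For $w\in L^I$,
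  $i+1\in I$, and $n<N$, put
  \begin{align*}
    \alpha(w)_i&=w_{i+1}, & \beta(w)_{4n+4}&=\shf_n(w_{4n+3}),\\
    \beta(w)_1&=w_0, & \beta(w)_{4n+6}&=w_{4n+1},
  \end{align*}
  and let all other coordinates of $\alpha(w)$ and $\beta(w)$ be $1$. Both maps
  preserve infima, and we take them as the upper adjoints of $S'$. Clearly,
  $\mc{S}^I\in\Sys(S')$ for $\mc{S}\in\Sys(S)$.

  Let $e_i(x)$ have $x$ in coordinate $i$ and $1$ elsewhere. The map $\beta$
  reads only coordinate $0$ and odd coordinates, and writes only to coordinate
  $1$ and positive even coordinates. Hence $\beta^2(w)=e_6(w_0)$ and
  $\alpha^6\beta^2\alpha^i(w)=e_0(w_i)$. Given $\mc{T}\in\Sys(S')$, the set
  $\mc{S}=\{x;\,e_0(x)\in\mc{T}\}$ is thus closed under infima and satisfies
  $\mc{T}\subseteq\mc{S}^I$.

  Next, $\beta$ sends $e_0(x)$ to $e_1(x)$ and $e_{4n+1}(x)$ to $e_{4n+6}(x)$,
  while $\alpha$ lowers a positive index by one. By induction, $x\in\mc{S}$
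  implies $e_i(x)\in\mc{T}$ for all $i\in I$. Since $w=\bigwedge_ie_i(w_i)$, we
  get $\mc{T}=\mc{S}^I$. Finally, $\beta(e_{4n+3}(x))=e_{4n+4}(\shf_n(x))$ shows
  that $\mc{S}$ is closed under each $\shf_n$.
\end{proof}

\subsection{Countable universes}
The lattice in Theorem~\ref{th:group} is too large for the countable case of
Lemma~\ref{le:transfer}. We therefore give a second representation, in which the
elements of $\mathbf{K}$ serve as letters. We write $A^*$ for the set of words
over $A$ and $\eps$ for the empty word. A \emph{subword} is obtained by deleting
arbitrary letters.

\begin{definition}
  Let $\mathbf{K}$ be a finite lattice. A language $\Pi\subseteq K^*$ is
  \emph{admissible} if it is closed under subwords and, for all $w\in K^*$,
  $a\in K$, and $U\subseteq K$,
  \begin{align}
    wa\in\Pi\text{ and }\textstyle\bigwedge U\leq a
    \text{ imply } wau\in\Pi\text{ for some }u\in U.
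    \label{eq:adm}
  \end{align}
\end{definition}

Unions of admissible languages are admissible, so these languages form a
complete lattice $\mathbf{L}$ under inclusion. It contains $\emptyset$,
$\{\eps\}$, and $A_k^*$ for every $k\in K$, where $A_k=\{a\in K;\,k\nleq a\}$.
It is closed under the quotients $v^{-1}\Pi=\{s;\,vs\in\Pi\}$. It is also closed
under concatenation: apply~\eqref{eq:adm} to the factor which supplies the last
letter. Let $S$ have the lower adjoints
\begin{align*}
  \mul_\Delta(\Pi)&=\Delta\Pi,
  &
  \mul_v(\Pi)&=
  \begin{cases}
    \{\eps\}\cup v^{-1}\Pi,&\text{if }\Pi\neq\emptyset,\\
    \emptyset,&\text{otherwise,}
  \end{cases}
\end{align*}
for all non-empty $\Delta\in L$ and all $v\in K^*$. These maps preserve unions.

\begin{lemma}\label{le:words}
  The non-constant $S$-closure operators in $\mathbf{L}$ are exactly the maps
  $\cl_k(\Pi)=\Pi A_k^*$ for $k\in K$, and $S$ represents $\mathbf{K}$.
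\end{lemma}
\begin{proof}
  Each $\cl_k$ is a closure operator which fixes $\emptyset$ and commutes with
  every $\mul_\Delta$. Suppose that $vs=pt$ with $p\in\Pi$ and $t\in A_k^*$.
  Either $v$ is a prefix of $p$, and then $s\in(v^{-1}\Pi)A_k^*$, or $s$ is a
  suffix of $t$, and then $s\in A_k^*$. Hence
  $\mul_v(\cl_k(\Pi))\subseteq\cl_k(\mul_v(\Pi))$, and $\cl_k\in\Cl(S)$
  by~\eqref{eq:crit}. Moreover, $\cl_k\leq\cl_l$ is equivalent to
  $A_k\subseteq A_l$, that is, to $k\leq l$. The lower adjoints send non-empty
  languages to non-empty ones, so the upper adjoints fix $\emptyset$.

  Conversely, let $\cl\in\Cl(S)$. If $\cl(\emptyset)\neq\emptyset$, then
  $\eps\in\cl(\emptyset)$, and~\eqref{eq:crit} gives
  $\Delta\subseteq\mul_\Delta(\cl(\emptyset))\subseteq\cl(\emptyset)$ for every
  non-empty $\Delta\in L$. So $\cl$ is constant. Assume now that
  $\cl(\emptyset)=\emptyset$ and put $\Theta=\cl(\{\eps\})$. For
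  $\Pi\neq\emptyset$, condition~\eqref{eq:crit} yields
  \begin{align}
    \Pi\Theta=\mul_\Pi(\cl(\{\eps\}))\subseteq\cl(\Pi).
    \label{eq:lower}
  \end{align}
  In particular, $\Theta\Theta\subseteq\Theta$. As $\Theta$ is closed under
  subwords, $\Theta=A^*$ for some $A\subseteq K$. Put $U=K\setminus A$ and
  $k=\bigwedge U$. All letters in $U$ are above $k$ and, by~\eqref{eq:adm}, no
  letter in $A$ is. Thus $\Theta=A_k^*$.

  It remains to reverse the inclusion~\eqref{eq:lower}. Write
  $w\in\cl(\Pi)\setminus\Pi$ as $w=pas$, where $p$ is the longest prefix of $w$
  in $\Pi$ and $a$ is a letter. For $v=pa$, we have $\mul_v(\Pi)=\{\eps\}$, so
  $v^{-1}\cl(\Pi)\subseteq\Theta$ by~\eqref{eq:crit}. This gives $s\in\Theta$. It
  also gives $a\in\Theta$, since $va\in\cl(\Pi)$ by~\eqref{eq:adm} with
  $U=\{a\}$. Hence $w\in\Pi\Theta$, and $\cl=\cl_k$.
\end{proof}

\begin{theorem}\label{th:two}
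  For every finite lattice $\mathbf{K}$, there are a countable set $Y$ and a
  parameterization $S$ of $2^Y$ with two connections besides the identity, such
  that $\mathbf{K}$ is isomorphic to the lattice of all non-trivial $S$-closure
  operators.
\end{theorem}
\begin{proof}
  We use two known facts. First, every subword-closed language over a finite
  alphabet is a finite union of finite products of languages of the forms
  $\{\eps,a\}$ and $A^*$, see~\cite{AbCoBoJo}. Second, by Higman's
  lemma~\cite{Hi}, the finite sequences over a well-quasi-ordered set are
  well-quasi-ordered, where one sequence is below another if it is termwise below
  a subsequence of it.

  There are finitely many possible factors and each contains $\eps$, so Higman's
  lemma shows that the products are well-quasi-ordered by inclusion. A second
  application shows the same for their finite unions. Hence the lattice
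  $\mathbf{L}$ of admissible languages is countable and well-quasi-ordered. Each
  of its down-sets is determined by the finitely many minimal elements of the
  complement, so there are countably many down-sets. The parameterization in
  Lemma~\ref{le:words} is countable too.

  Lemma~\ref{le:transfer} now gives a countable parameterization of $2^X$, with
  $X$ countable, whose non-trivial closure operators form a copy of $\mathbf{K}$.
  Apply Lemma~\ref{le:two} and put $Y=X\times I$, so that $(2^X)^I\cong2^Y$.
\end{proof}

\subsection{Finite universes}
For upper bounded lattices, a finite forest is available. This turns the
embedding theorem of~\cite{Ad,Re} into an exact representation.

\begin{theorem}\label{th:finite}
  If $\mathbf{K}$ is finite and upper bounded, then the set $Y$ in
  Theorem~\ref{th:two} can be taken finite.
\end{theorem}
\begin{proof}
  By Lemmas~\ref{le:transfer} and~\ref{le:two}, it suffices to represent
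  $\mathbf{K}$ on a finite lattice. The dual $\mathbf{D}$ of $\mathbf{K}$ is lower
  bounded. Build a $\mathbf{D}$-forest with one root for each join-irreducible
  element, labeled by it. A node with label $p$ gets one block for each minimal
  cover $U$ of $p$, with one child for each label in $U$. Since
  $\rightsquigarrow$ has no cycle, the forest is finite. Let $\mathbf{M}$ be
  $\mathbf{B}$ with a new greatest element $\infty$, put $\tau(\infty)=0$, and
  define $M_k$ by~\eqref{eq:Mk}.

  Let $H$ consist of all maps $h\colon M\to M$ which preserve suprema, fix
  $\infty$, and satisfy $\tau(h(x))\leq\tau(x)$ for all $x$. By
  Lemma~\ref{le:forest}\,(i), the sets $M_k$ are $H$-closed. The roots show that
  $M_k\subseteq M_l$ if and only if $k\leq l$. In view of Remark~\ref{rem:dual},
  we must show that $\{\emptyset\}$ is the only other $H$-closed set.

  For $E\in B$ and $l\in D$, put $E_l=\bigvee\{[v];\,v\in E,\ \tau(v)\leq l\}$.
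  Then $E_l\subseteq E$ and $\tau(E_l)\leq l$. For any $U\subseteq D$,
  \begin{align}
    \tau(E)\leq\textstyle\bigvee U\text{ implies }E=\bigvee_{l\in U}E_l.
    \label{eq:split}
  \end{align}
  Indeed, let $v$ be a source of $E$. If $\tau(v)\leq l$ for some $l\in U$, then
  $v\in E_l$. Otherwise, $U$ is refined by a minimal cover of $\tau(v)$, and the
  corresponding block of $v$ is included in $\bigcup_{l\in U}E_l$.

  We claim that if $v$ is a source of $E$ and $w$ is a node with
  $\tau(w)\leq\tau(v)$, then $h(E)=[w]$ for some $h\in H$. Define
  $\chi\colon[v]\to B$ by $\chi(v)=[w]$ and by $\chi(c)=\chi(u)_{\tau(c)}$ for a
  child $c$ of $u$. Then $\tau(\chi(u))\leq\tau(u)$ for all $u\in[v]$.
  By~\eqref{eq:split}, $\chi(u)=\bigvee_{c\in C}\chi(c)$ for each block $C$
  of~$u$. Put
  \begin{align*}
    h(x)=
    \begin{cases}
      \bigvee\{\chi(u);\,u\in x\cap[v]\},&\text{if }x\leq E,\\
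      \infty,&\text{otherwise.}
    \end{cases}
  \end{align*}
  For $y\in B$, the set $F=\{u\in[v];\,\chi(u)\leq y\}$ is saturated, and so is
  $F\cup(E\setminus[v])$ by Lemma~\ref{le:forest}\,(ii). We have $h(x)\leq y$ if
  and only if $x\leq F\cup(E\setminus[v])$, while $h(x)\leq\infty$ always holds.
  Thus $h$ has an upper adjoint and preserves suprema. For $x\leq E$, the
  supremum defining $h(x)$ may be restricted to the sources of $x\cap[v]$, so
  $\tau(h(x))\leq\tau(x)$ by Lemma~\ref{le:forest}. Hence $h\in H$ and
  $h(E)=[w]$, as claimed.

  Now let $\mc{S}\neq\{\emptyset\}$ be $H$-closed. It contains $\infty$, because
  $H$ contains the map sending every element other than $\emptyset$ to $\infty$.
  Let $U$ be the set of labels of sources of members of $\mc{S}\cap B$, and put
  $k=\bigvee U$. Then $\mc{S}\subseteq M_k$. By the claim, $\mc{S}$ contains
  $[w]$ whenever $\tau(w)\leq l\in U$. So it contains $E_l$ for all $E\in B$ and
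  $l\in U$, and~\eqref{eq:split} gives $M_k\subseteq\mc{S}$.
\end{proof}

\section{Properties of special parameterizations}\label{sec:props}
We turn to the parameterizations which motivated the theory. Case~(i) of the
next theorem follows from the known result on finite
semilattices~\cite{FrKeNa}. Cases~(ii) and~(iii) put no restriction on
$\mathbf{L}$.

\begin{theorem}\label{th:bounded}
  Let $S$ be a parameterization of a complete lattice $\mathbf{L}$. Every finite
  interval of $\Cl(S)$ is upper bounded in each of the following cases:
  \begin{enumerate}
  \item[(i)] $L$ is finite;
  \item[(ii)] $\mul(a)\leq a$ for all $a\in L$ and
    $\langle\mul,\shf\rangle\in S$;
  \item[(iii)] $S=\{\langle\one,\one\rangle,\langle\mul,\shf\rangle\}$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  We show that a finite interval of $\Sys(S)$ is lower bounded. Let $\mc{Z}$ be
  its least element. For a join-irreducible element $\mc{P}$ of the interval, let
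  $\mc{P}_*$ be the greatest element of the interval strictly below $\mc{P}$.
  Then
  \begin{align}
    \mc{P}=\mc{Z}\vee\langle x\rangle
    \quad\text{for every }x\in\mc{P}\setminus\mc{P}_*.
    \label{eq:ji}
  \end{align}
  Let $\mc{Q}$ belong to a minimal cover $U$ of $\mc{P}$, and let
  $x\in\mc{P}\setminus\mc{P}_*$. By~\eqref{eq:gen}, we have
  $x=\bigwedge_{\mc{R}\in U}x_{\mc{R}}$ with $x_{\mc{R}}\in\mc{R}$. If
  $x_{\mc{Q}}\in\mc{Q}_*$, then by~\eqref{eq:ji} replacing $\mc{Q}$ with
  $\mc{Q}_*$ in $U$ would still give a cover of $\mc{P}$, contrary to minimality.
  So $x$ is below an element of $\mc{Q}\setminus\mc{Q}_*$.

  Suppose there is a cycle
  $\mc{P}\rightsquigarrow\mc{Q}\rightsquigarrow\cdots\rightsquigarrow\mc{P}$.
  Following it from any $x\in\mc{P}\setminus\mc{P}_*$, we obtain
  \begin{align*}
    x\leq y\leq x'\quad\text{with }y\in\mc{Q}
    \text{ and }x'\in\mc{P}\setminus\mc{P}_*.
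  \end{align*}
  It suffices to show $x\in\mc{Q}$ for one such $x$, since~\eqref{eq:ji} then
  gives $\mc{P}\subseteq\mc{Q}$, contradicting $\mc{P}\rightsquigarrow\mc{Q}$.
  Let $z$ be the least element of $\mc{Z}$ above $x$.

  (i) Choose $x$ maximal in $\mc{P}\setminus\mc{P}_*$. Then $x=y\in\mc{Q}$.

  (ii) By adjointness, $\shf(a)\geq a$ for all $\shf\in\Gamma$. By~\eqref{eq:ji}
  applied to $x'$, we have $x=z\wedge T(x')$ for some $T\subseteq\Gamma$. Since
  $T(x')\geq x'\geq y\geq x$, it follows that $x=z\wedge y\in\mc{Q}$.

  (iii) By~\eqref{eq:ji}, $x'$ is the infimum of an element of $\mc{Z}$ and some
  elements $\shf^i(x)$. They cannot all lie in $\mc{P}_*$, so there is $i$ with
  $\shf^i(x)\in\mc{P}\setminus\mc{P}_*$ and $\shf^i(x)\geq x'\geq y$. If $i=0$,
  then $x=y$. Let $i\geq1$. The set $J=\{j\geq0;\,\shf^j(x)\geq x\}$ contains $i$
  and is closed under addition. Put
  \begin{align*}
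    x_n=z\wedge\textstyle\bigwedge\{\shf^j(x);\,j\in J,\ j\geq n\}\geq x.
  \end{align*}
  By~\eqref{eq:ji} applied to $\shf^i(x)$, the element $x$ is the infimum of $z$
  and some $\shf^j(x)$ with $j\geq i$. These exponents belong to $J$, so $x=x_1$.
  For $n\in J$, the element $\shf^n(z)$ lies in $\mc{Z}$ and above $x$, hence
  above $z$. Therefore $\shf^n(x)=\shf^n(x_1)\geq x_{n+1}$, which gives
  $x_n=x_{n+1}$. The same equality is obvious for $n\notin J$. Thus $x=x_n$ for
  all $n\geq1$.

  Being closed under addition, $J$ contains all sufficiently large multiples of
  its greatest common divisor. So there is $n\geq i$ such that $j-i\in J$ for all
  $j\in J$ with $j\geq n$. For these $j$, we have
  $\shf^j(x)=\shf^i(\shf^{j-i}(x))\geq\shf^i(x)\geq y$. Consequently,
  $x=x_n\geq z\wedge y\geq x$, and $x\in\mc{Q}$.
\end{proof}

If the non-trivial operators form a finite lattice, they form an interval of
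$\Cl(S)$. Theorem~\ref{th:finite} and case~(i) thus give a characterization.

\begin{corollary}\label{cor:finite}
  For a finite lattice $\mathbf{K}$, the following are equivalent:
  \begin{enumerate}
  \item[(i)] $\mathbf{K}$ is upper bounded;
  \item[(ii)] $\mathbf{K}$ is isomorphic to the lattice of all non-trivial
    $S$-closure operators in $2^Y$ for some finite $Y$ and some $S$ with two
    connections besides the identity;
  \item[(iii)] $\mathbf{K}$ is isomorphic to an interval of $\Cl(S)$ for some
    parameterization $S$ of a finite lattice.\qed
  \end{enumerate}
\end{corollary}

By~\cite[Corollaries~2 and~4]{Vy}, the fuzzy closure operators given by an
idempotent truth-stressing hedge or by a $\leq$-filter are the $S$-closure
operators for a set $S$ with lower adjoints of the form $A\mapsto a\otimes A$.
Since $a\otimes A\subseteq A$, case~(ii) applies.

\begin{corollary}\label{cor:hedge}
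  Fix a complete commutative integral residuated lattice, a non-empty universe,
  and either an idempotent truth-stressing hedge or a $\leq$-filter. In the
  lattice of the corresponding fuzzy closure operators, every finite interval is
  upper bounded.\qed
\end{corollary}

The last theorem also covers shifts in both directions of time, or along
several time axes.

\begin{theorem}\label{th:comm}
  If the upper adjoints in $S$ commute with each other, then no interval of
  $\Cl(S)$ is isomorphic to $\mathbf{M}_3$.
\end{theorem}
\begin{proof}
  Since $\mathbf{M}_3$ is self-dual, suppose that $\Sys(S)$ has such an interval,
  with least element $\mc{Z}$ and atoms $\mc{A},\mc{B},\mc{C}$. The monoid
  $\Gamma$ is commutative, so the maps $x\mapsto T(x)$ for $T\subseteq\Gamma$
  commute with each other.

  Take $x\in\mc{A}\setminus\mc{Z}$. Let $y$ and $r$ be the least elements above
  $x$ in $\mc{B}$ and $\mc{C}$, respectively. From $x\in\mc{B}\vee\mc{C}$, we get
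  $x=y\wedge r$. If $y\in\mc{Z}$, then $x\in\mc{A}\cap\mc{C}=\mc{Z}$. So
  $y\notin\mc{Z}$, and likewise $r\notin\mc{Z}$. Hence,
  \begin{align*}
    \mc{A}&=\mc{Z}\vee\langle x\rangle,&
    \mc{B}&=\mc{Z}\vee\langle y\rangle,&
    \mc{C}&=\mc{Z}\vee\langle r\rangle.
  \end{align*}
  Since $y\in\mc{A}\vee\mc{C}=\mc{A}\vee\langle r\rangle$, there are
  $a\in\mc{A}$ and $T\subseteq\Gamma$ with $y=a\wedge T(r)$. The element $T(r)$
  lies in $\mc{C}$ and above $x$, so $T(r)\geq r$.

  Let $R$ be the submonoid of $\Gamma$ generated by $T$. Then $R(r)=r$, and
  $T(R(u))\geq R(u)$ for all $u\in L$. Applying $R$ to the expressions for $x$
  and $y$, and using commutativity, we obtain
  \begin{align*}
    R(x)&=R(y)\wedge r,& R(y)&=R(a)\wedge T(r).
  \end{align*}
  It follows that
  \begin{align*}
    R(a)\wedge T(R(x))=R(a)\wedge T(r)\wedge T(R(y))=R(y)\wedge T(R(y))=R(y).
  \end{align*}
  The left-hand side belongs to $\mc{A}$, so $R(y)\in\mc{A}\cap\mc{B}=\mc{Z}$.
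  Then $R(x)=R(y)\wedge r\in\mc{A}\cap\mc{C}=\mc{Z}$. Finally,
  $r\in\mc{A}\vee\mc{B}$ means that $r=z\wedge T_1(x)\wedge T_2(y)$ for some
  $z\in\mc{Z}$ and $T_1,T_2\subseteq\Gamma$. Therefore,
  \begin{align*}
    r=R(r)=R(z)\wedge T_1(R(x))\wedge T_2(R(y))\in\mc{Z},
  \end{align*}
  a contradiction.
\end{proof}

\begin{remark}
  For $\mathbf{K}=\mathbf{M}_3$, Theorems~\ref{th:bounded} and~\ref{th:comm} show
  that the set $Y$ in Theorem~\ref{th:two} must be infinite, that one connection
  is not enough, and that the two connections cannot commute. They also show that
  the group in Theorem~\ref{th:group} cannot be abelian.
\end{remark}

\section{Conclusion}\label{sec:concl}
Once the constant operator is set aside, the $S$-closure operators can form any
complete lattice, even when $S$ is a group. Idempotent hedges, filters, and
commuting shifts give a strictly narrower class. So the step to general
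parameterizations made in~\cite{Vy} can be detected in the order of the
operators alone.

Several questions remain. We have not characterized the full lattices $\Cl(S)$
with the constant operator included. Our conditions on finite intervals for
hedges, for a single connection, and for commuting connections are only shown to
be necessary. It would also be interesting to know which infinite lattices can
be obtained with two connections.

\end{document}
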